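# The Exact Trade-off Between Rounds and Download in Secret Sharing with a Limited-Knowledge Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer stores a secret at $n$ parties, and a user must recover it from any $d\ge k$ of them. A limited-knowledge adversary reads $z_r$ shares and can overwrite what $z_w$ parties send. Bitar and Jaggi found the capacity of this system. When it is positive, they showed that a user who fixes his requests in advance must download $d/(d-z_r-z_w)$ symbols per secret symbol.

We determine the minimum download of a user who may issue requests in $T$ rounds, for every $T$ and all parameters with positive capacity, in the limit of long secrets and vanishing error. It is given by an explicit recursion whose first term is the cost of Bitar and Jaggi. If $z_w\ge1$, each further round strictly lowers the cost. The limit is $(d-z_w)/(d-z_r-z_w)$, and convergence is exponential if $z_r\ge1$. With $d=2t+1$ parties, $t$ of which are read and overwritten, a second round lowers the cost from $2t+1$ to $t+1+t/(t+3)$. One explicit family of perfectly private codes achieves the capacity and the minimum read and download costs for all $d$ and $T$. The converse allows nonlinear codes, shares of any size and arbitrary requests, and it holds for the expected download.

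## I. Introduction

Secret sharing [1], [2] protects stored data against parties that spy and parties that fail to respond. When more parties respond than are strictly needed, the user can take a fraction of each share and download less in total. This is communication efficient secret sharing [3]–[5].

Bitar and Jaggi [6] added an adversary who reads $z_r$ shares and corrupts $z_w$ parties. When the capacity is positive, their main theorem gives a secret of $k-z_r-z_w$ times the share size, and a download of

$$\frac{d}{d-z_r-z_w}\tag{1}$$

symbols per secret symbol from $d$ parties. Their user requests the same fixed amount from every party, detects the corrupted answers and discards them. He therefore pays in full for $z_w$ useless answers.

A user who checks the data as it arrives can stop listening to a party once it cheats. The adversary, in turn, can postpone cheating until it does the most harm. We ask how much the user can save with a given number of rounds, and we answer this exactly.

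*Related works:* Without corruption, the minimum download is $d/(d-z_r)$ [3], [4], and it is achieved for all $d$ at once in [4], [5]. With corruption, (1) is the best cost we know of. The capacity in [6] agrees with that of multipath networks under overwrite jamming [7], and its code uses the pairwise hashes of [8]. Work on robust secret sharing, such as [9]–[11], mainly minimizes the share size.

Reacting to detected cheaters is an established idea. It underlies player elimination in secure computation [12], and a sender with feedback abandons jammed links in [13]. Progressive decoding [14] fetches more symbols after a failed integrity check. In [15], extra rounds identify Byzantine servers in private information retrieval, although the bulk download from those servers is still paid for. To our knowledge, the optimal download as a function of the number of rounds has not been determined for secret sharing.

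*Contributions:* We extend the main theorem of [6] from one round to any number of rounds. The capacity does not change, but (1) is strictly improved from the second round on whenever $z_w\ge1$. We reduce arbitrary protocols to a game, solve the game, and construct a code that can carry out its optimal strategy. With many rounds, the same code can also approach the best cost for the number of parties that actually cheat.

The code is assembled from known tools: Gabidulin codes [16], used for secrecy and low download in [17], [18]; secret-shared hashes, as in [6]; and the authentication of Rabin and Ben-Or [9]. The new results are the trade-off and its converse.

**Example 1.** Take the system of [6, Example 1], with $n=d=4$, $k=3$ and one party that the adversary reads and overwrites. Let the secret and each share have 12 blocks, which meets capacity. We ignore the short hashes that let the user check each block. A *layer* consists of one block from each party. In our code, a layer received intact from $a$ parties gives $a-1$ new equations in the 12 secret blocks.

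With one round the user needs six layers from all four parties, or 24 blocks. With two rounds he first takes two layers, or 8 blocks.

- If a party cheats, he has 4 equations. The other three parties are honest, and four more layers from them give the remaining 8.
- If no party cheats, he has 6 equations. Three more layers from all four parties give at least 6 more, whatever the adversary does.

Both cases cost 20 blocks. Theorem 1 shows that the ratio $20/12$ is optimal for two rounds. Table I gives further values.

| $d$ | $z_r$ | $z_w$ | $T=1$, as in [6] | $T=2$ | $T=3$ | $T\to\infty$ |
|---|---|---|---|---|---|---|
| 4 | 1 | 1 | $2$ | $5/3$ | $19/12$ | $3/2$ |
| 10 | 3 | 3 | $5/2$ | $2$ | $313/168$ | $7/4$ |
| 21 | 10 | 10 | $21$ | $11+10/13$ | $11+2/29$ | $11$ |

*Table I: Minimum download per secret symbol when the adversary reads and overwrites the same parties.*

## II. Problem Formulation

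Fix $k\le n$ and a prime power $q\ge n$. Logarithms are to base $q$. The secret $S$ is uniform on $\mathbb F_q^\ell$, and the dealer gives party $i$ a share $W_i\in\mathbb F_q^\alpha$.

The user contacts a set $\mathcal D$ of $d$ parties, $k\le d\le n$, and proceeds in $T$ rounds. In each round he sends each contacted party a request, which may depend on all earlier answers and on his own randomness. The request specifies which stored symbols the party reads and how long its answer is, possibly zero. The answer is any function of the symbols read so far, the requests received and the party's randomness. Parties do not communicate with each other. The setting of [6] corresponds to $T=1$.

As in [6], the adversary is called James and has parameters $\mathbf z=(z_{ro},z_{wo},z_{rw})$. Before the sharing he picks disjoint sets $\mathcal Z_{ro},\mathcal Z_{wo},\mathcal Z_{rw}$ of at most these sizes. He sees the shares in $\mathcal Z_{ro}\cup\mathcal Z_{rw}$ and all requests. In each round he may overwrite any positions in the answers from $\mathcal Z_{wo}\cup\mathcal Z_{rw}$ with values of his choice. He is computationally unbounded. We write $z_r=z_{ro}+z_{rw}$ and $z_w=z_{wo}+z_{rw}$.

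*a) Perfect privacy:* Every scheme must satisfy

$$H(S\mid W_{\mathcal Z})=H(S)\qquad\text{whenever }|\mathcal Z|\le z_r.\tag{2}$$

*b) Resiliency:* A retrieval protocol has error $\varepsilon$ if the user outputs $S$ with probability at least $1-\varepsilon$, for every $\mathcal D$ of the given size and every attack.

*c) Communication efficiency:* The download is the total length of the requested answers. The read cost is the total number of symbols that the parties are asked to read. Requests are not charged. In our protocols each request is just a block index.

Consider sequences of schemes with $\ell\to\infty$ and $\varepsilon\to0$. The capacity $C_T$ is the supremum of the limiting ratios $\ell/\alpha$ for $T$-round retrieval from $k$ parties. It is zero if no such sequence exists. The costs $\mathrm{CC}_T(d)$ and $\mathrm{RC}_T(d)$ are the infima of the limiting worst-case download and read cost, divided by $\ell$, for $T$-round retrieval from $d$ parties. These infima place no restriction on $\alpha$.

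## III. Main Results

Suppose that $k>z_{ro}+2z_w$. For $d\ge k$ put

$$m=d-z_r-z_w\ge1,\qquad c=\frac{d-z_w}{m}=1+\frac{z_r}{m}.$$

Define functions $V_1,V_2,\dots$ on $[0,\infty)$ as follows. Let $V_1(u)=c+u/m$. Given $V_T$, set

$$p_T(v)=(m+v)V_T(v)-(m+z_r),\qquad v=0,1,2,\dots\tag{3}$$

Let $V_{T+1}$ be linear between consecutive points $p_T(v)$, with

$$V_{T+1}\big(p_T(v)\big)=V_T(v).\tag{4}$$

Lemma 1 shows that this is well defined. Computing $V_T(z_w)$ uses only the values at $0,1,\dots,z_w$ of the earlier functions.

**Theorem 1.** *Let $T\ge1$. If $k\le z_{ro}+2z_w$, then $C_T=0$. Otherwise $C_T=k-z_r-z_w$, and for $k\le d\le n$,*

$$\mathrm{RC}_T(d)=\mathrm{CC}_T(d)=V_T(z_w).\tag{5}$$

*More precisely, when $k>z_{ro}+2z_w$ the following hold.*

*(a) For every scheme and every $T$-round retrieval from $d$ parties with error $\varepsilon$, some attack makes the expected download at least $V_T(z_w)\big((1-\varepsilon)\ell-1\big)$. The same is true of the read cost.*

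*(b) There is an explicit sequence of codes, independent of $d$ and $T$, with $\ell\to\infty$ and $\alpha=\ell/(k-z_r-z_w)+O(\ell^{3/4})$. For every $d$ and $T$, these codes have a retrieval protocol with error $2^{-\Omega(\ell^{1/8})}$ whose download and read cost never exceed $V_T(z_w)\ell+O(\ell^{3/4})$.*

*(c) For these codes and protocols, James's whole view of one retrieval is within total variation distance $2^{-\Omega(\ell^{1/8})}$ of a distribution that does not depend on the secret.*

*The implied constants depend only on $n$.*

The capacity and the cost for $T=1$ are those of [6]. Part (c) addresses an issue that arises only with interaction: the user's requests tell James whether a blind overwrite changed anything.

The next result evaluates the recursion. It is proved in the Appendix.

**Corollary 1.** *Let $k>z_{ro}+2z_w$ and $z_w\ge1$.*

*(i) The cost $\mathrm{CC}_1(d)$ equals (1), and $\mathrm{CC}_T(d)$ is strictly decreasing in $T$.*

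*(ii) Let $Q_T=mc^{T-1}+(m+1)\sum_{j=0}^{T-2}c^j$. Then*

$$c+\frac1{Q_T}\le\mathrm{CC}_T(d)\le c+\frac{z_w}{Q_T},$$

*with equality on the right if $z_w\le c$. Thus, for fixed $d$ and $\mathbf z$, the gap $\mathrm{CC}_T(d)-c$ is $\Theta(c^{-T})$ if $z_r\ge1$ and $\Theta(1/T)$ if $z_r=0$.*

*(iii) Let $x_T$ be the unique solution $x\ge c$ of*

$$m(x-c)(1+x+\dots+x^{T-1})=z_w.$$

*Then $x_T-1/m\le\mathrm{CC}_T(d)\le x_T$.*

For $d=2t+1$ and $\mathbf z=(0,0,t)$ we have $m=1$ and $c=t+1$. Part (ii) then gives $\mathrm{CC}_2(d)=t+1+t/(t+3)$, against $\mathrm{CC}_1(d)=2t+1$.

Theorem 1 concerns the worst attack. With many rounds, the cost can also follow the attack that actually occurs.

**Theorem 2.** *Let $k>z_{ro}+2z_w$. For every $d$ and $T$, the codes of Theorem 1 have a $T$-round protocol with the same bounds on error and leakage and the following property. For every $t\le z_w$, if James alters the answers of at most $t$ parties, then except with probability $2^{-\Omega(\ell^{1/8})}$ the download is at most*

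$$\Big(\frac{d-t}{d-t-z_r}+\frac d{mT}\Big)\ell+O(\ell^{3/4}).$$

*Conversely, for every scheme with error $\varepsilon$ and any number of rounds, some attack on $t$ parties makes the expected download at least $\frac{d-t}{d-t-z_r}\big((1-\varepsilon)\ell-1\big)$.*

For $t=0$ and large $T$, this approaches the cost $d/(d-z_r)$ of a system with no corruption.

## IV. Game Representation

The game has $T$ rounds, an integer budget $u_0=u\ge0$ and a real demand $R$. In round $j$ the user picks a real number $\beta_j\ge0$, which may depend on $u_1,\dots,u_{j-1}$. James then picks an integer $u_j$ with $0\le u_j\le u_{j-1}$. The user *pays*

$$\sum_{j=1}^T(m+z_r+u_{j-1})\beta_j.\tag{6}$$

His strategy is *valid* if, for every sequence chosen by James,

$$\sum_{j=1}^T(m+u_j)\beta_j\ge R.\tag{7}$$

To interpret the game, take $u_0=z_w$. Before round $j$ there are $m+z_r+u_{j-1}$ parties that have not cheated, and the user takes $\beta_j$ from each. Of these, $u_{j-1}-u_j$ cheat. Another $z_r$ answers are used up by the privacy constraint, which leaves $m+u_j$ useful ones.

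**Lemma 1.** *Each $V_T$ is well defined, concave and strictly increasing, with $V_T(0)=c$. We have $p_T(0)=0$, and $p_T(v)>v$ for $v\ge1$. Writing $\Delta_T(v)=V_T(v+1)-V_T(v)$, the slope of $V_{T+1}$ between $p_T(v)$ and $p_T(v+1)$ is*

$$\delta_T(v)=\Big(m+v+1+\frac{V_T(v)}{\Delta_T(v)}\Big)^{-1}<\frac1m.\tag{8}$$

*Proof.* The claims about $V_1$ are clear. Assume them for $V_T$. Then $p_T(0)=mc-m-z_r=0$, and

$$p_T(v+1)-p_T(v)=V_T(v)+(m+v+1)\Delta_T(v)>1.$$

So the points $p_T(v)$ increase to infinity, $p_T(v)>v$ for $v\ge1$, and $V_{T+1}$ is well defined with $V_{T+1}(0)=c$. Dividing $\Delta_T(v)$ by the last display gives (8). As $v$ grows, $V_T(v)$ increases and $\Delta_T(v)>0$ does not increase. Hence the slopes are positive and decreasing. ∎

**Lemma 2.** *Every valid strategy pays at least $RV_T(u)$ against some sequence. If $R\ge0$, there is a valid strategy that pays at most $RV_T(u)$ and has $\sum_j\beta_j\le R/m$ against every sequence.*

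*Proof.* Both claims are trivial for $R\le0$, so by scaling we take $R=1$. For $T=1$, validity is equivalent to $\beta_1\ge1/m$, and $\beta_1=1/m$ pays $V_1(u)$.

Assume the lemma for $T$ rounds and consider $T+1$ rounds. The first moves $\beta_1=\beta$ and $u_1=v$ leave a $T$-round game with budget $v$ and demand $1-(m+v)\beta$. Define

$$\Phi(\beta,v)=(m+z_r+u)\beta+\big(1-(m+v)\beta\big)V_T(v)=V_T(v)+\beta\big(u-p_T(v)\big).$$

Let $v^*$ be the integer with $p_T(v^*)\le u<p_T(v^*+1)$, and write

$$u=(1-\eta)\,p_T(v^*)+\eta\,p_T(v^*+1),\qquad 0\le\eta<1.$$

If $u=0$, then $v^*=\eta=0$. If $u\ge1$, then $v^*+1\le u$ because $p_T(u)>u$. So each of $v^*$ and $v^*+1$ that has positive weight is a legal move for James.

*Lower bound.* By induction, after any legal move $v$ James can force a total payment of at least $\Phi(\beta,v)$. For every $\beta$, (4) gives

$$(1-\eta)\,\Phi(\beta,v^*)+\eta\,\Phi(\beta,v^*+1)=V_{T+1}(u).$$

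Hence some legal move forces at least $V_{T+1}(u)$.

*Upper bound.* The user picks $\beta=\delta_T(v^*)$, the right derivative of $V_{T+1}$ at $u$. By concavity, for every $v$,

$$V_T(v)=V_{T+1}\big(p_T(v)\big)\le V_{T+1}(u)+\beta\big(p_T(v)-u\big).$$

That is, $\Phi(\beta,v)\le V_{T+1}(u)$. If the new demand is nonnegative, the user continues by induction and pays at most $\Phi(\beta,v)$ in total. Otherwise he picks zero from then on and pays $(m+z_r+u)\beta$. This is at most $\Phi(\beta,0)$ because $m\beta<1$. In both cases $\sum_j\beta_j\le\beta+(1-m\beta)/m=1/m$. ∎

## V. Converses

Put $\ell'=(1-\varepsilon)\ell-1$. Let $U$ collect the local randomness of the user and the parties. It is independent of the secret and the shares.

### A. Bound on the Entropy of the Secret

Assume $k>z_{ro}+2z_w$. Fix sets $\mathcal D=\mathcal A_0\supseteq\mathcal A_1\supseteq\dots\supseteq\mathcal A_T$ with $|\mathcal A_T|\ge d-z_w$. In the *zeroing attack* for these sets, James replaces every round-$j$ answer from outside $\mathcal A_j$ by zeros. He needs to read no share to do so. Let $\lambda_{i,j}$ be the length requested from party $i$ in round $j$.

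**Lemma 3.** *Under a zeroing attack, every $\mathcal Z\subseteq\mathcal A_T$ of size $z_r$ satisfies*

$$\sum_{j=1}^T\ \sum_{i\in\mathcal A_j\setminus\mathcal Z}\mathbb E[\lambda_{i,j}]\ge\ell'.\tag{9}$$

*The same holds if $\lambda_{i,j}$ denotes the number of symbols read.*

*Proof.* Let $Y$ be the concatenation, in order of $j$ and then $i$, of the round-$j$ answers of the parties $i\in\mathcal A_j\setminus\mathcal Z$.

Given $U$ and $W_{\mathcal Z}$, we can replay the protocol from $Y$. The earlier answers determine the next requests, and hence the lengths of the next pieces of $Y$. The answers from $\mathcal Z$ can be computed, and all remaining answers are zeros. The replay yields the user's output and stops exactly at the end of $Y$.

Consequently, for each value of $(U,W_{\mathcal Z})$, the possible strings $Y$ form a prefix-free set. By Kraft's inequality, $H(Y\mid U,W_{\mathcal Z})\le\mathbb E|Y|$. By (2) and Fano's inequality,

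$$H(Y\mid U,W_{\mathcal Z})\ge I(S;Y\mid U,W_{\mathcal Z})\ge\ell-(1+\varepsilon\ell)=\ell'.\tag{10}$$

For the read cost, let $Y$ list the symbols read by the same parties in the same rounds. They determine the answers, so the same replay applies. ∎

### B. Capacity

Suppose first that $k>z_{ro}+2z_w$. Take $d=k$ and $\mathcal A_1=\dots=\mathcal A_T=\mathcal A$, with $|\mathcal A|=k-z_w$. Given $U$ and $W_{\mathcal Z}$, the string $Y$ is a function of $W_{\mathcal A\setminus\mathcal Z}$. So (10) gives $\ell'\le(k-z_r-z_w)\alpha$, and $C_T\le k-z_r-z_w$.

Now suppose that $k\le z_{ro}+2z_w$. The symmetrization argument of [6], [7] still applies with interaction. Split $k$ contacted parties into sets $\mathcal R,\mathcal A,\mathcal B$ with $|\mathcal R|\le z_{ro}$ and $|\mathcal A|,|\mathcal B|\le z_w$. Draw two sharings $(S,W)$ and $(S',W')$ that agree on $\mathcal R$ and are conditionally independent given $W_{\mathcal R}$. By (2), $S$ and $S'$ are independent and uniform.

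If the true sharing is $(S,W)$, James can read $\mathcal R$, sample $W'$, and answer for $\mathcal B$ as honest parties holding $W'_{\mathcal B}$ would. If it is $(S',W')$, he can likewise answer for $\mathcal A$ using $W_{\mathcal A}$. In both cases the user interacts with the shares $(W_{\mathcal R},W_{\mathcal A},W'_{\mathcal B})$. Therefore $2\varepsilon\ge\Pr(S\ne S')\ge1/2$, and $C_T=0$.

### C. Minimum Download Cost

We prove Theorem 1(a) by turning an arbitrary protocol into a valid strategy for the game. We may assume that all expected lengths are finite.

Fix $\mathcal D$ and integers $z_w=u_0\ge u_1\ge\dots\ge u_T\ge0$. James orders $\mathcal D$ uniformly at random and lets $\mathcal A_j$ consist of the first $m+z_r+u_j$ parties. He then runs the zeroing attack. Let $\mathcal Z$ consist of the first $z_r$ parties, and define

$$\beta_j=\frac1{m+z_r+u_{j-1}}\ \mathbb E\sum_{i\in\mathcal A_{j-1}}\lambda_{i,j},$$

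where the expectation includes the random order.

The requests in round $j$ depend on the attack only through $\mathcal A_1,\dots,\mathcal A_{j-1}$. This has two consequences.

First, $\beta_j$ is a function of $u_1,\dots,u_{j-1}$ alone. So the numbers $\beta_j$ define a strategy.

Second, given $\mathcal A_1,\dots,\mathcal A_{j-1}$, the order within $\mathcal A_{j-1}$ is uniform and independent of the round-$j$ requests. Thus $\mathcal A_j\setminus\mathcal Z$ is a uniformly random subset of $\mathcal A_{j-1}$ of size $m+u_j$, and

$$\mathbb E\sum_{i\in\mathcal A_j\setminus\mathcal Z}\lambda_{i,j}=(m+u_j)\beta_j.$$

Averaging (9) over the order gives $\sum_j(m+u_j)\beta_j\ge\ell'$. This holds for every sequence, so the strategy is valid for the demand $\ell'$. The expected download is at least the payment (6). By Lemma 2, the payment is at least $V_T(z_w)\ell'$ for some sequence. The proof for the read cost is identical. ∎

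For the converse in Theorem 2, take $\mathcal A_1=\dots=\mathcal A_T=\mathcal A$ with $|\mathcal A|=d-t$. Averaging (9) over all $\mathcal Z\subseteq\mathcal A$ of size $z_r$ gives

$$\frac{d-t-z_r}{d-t}\sum_j\sum_{i\in\mathcal A}\mathbb E[\lambda_{i,j}]\ge\ell'.\qquad∎$$

## VI. Achievability

Assume $k>z_{ro}+2z_w$. For an integer $L$, set

$$N=nL,\qquad K=(k-z_r-z_w)L,\qquad\ell=KN,\qquad e=\lceil L^{1/4}\rceil.$$

We take $L$ large enough that $q^e>N$. A *block* is an element of $\mathbb F_{q^N}$, which we also regard as a vector in $\mathbb F_q^N$. Each share will consist of $L$ blocks and a short header.

### A. Capacity Achieving Codes

Write the secret as $K$ blocks $S_0,\dots,S_{K-1}$, and let

$$f(x)=\sum_{\nu=0}^{K-1}S_\nu x^{q^\nu}.$$

This map is $\mathbb F_q$-linear. Fix a basis $\{\theta_{i,h}:i\in[n],\,h\in[L]\}$ of $\mathbb F_{q^N}$ over $\mathbb F_q$, and distinct points $\xi_1,\dots,\xi_n\in\mathbb F_q$. For each layer $h$, the dealer draws an independent uniform polynomial $\rho_h$ over $\mathbb F_{q^N}$ of degree less than $z_r$. He computes

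$$X_{i,h}=f(\theta_{i,h})+\rho_h(\xi_i).$$

**Lemma 4.** *The blocks of any $z_r$ parties are independent of $S$. If sets $\mathcal B_h\subseteq[n]$ satisfy $\sum_h(|\mathcal B_h|-z_r)^+\ge K$, then the blocks $X_{i,h}$ with $i\in\mathcal B_h$ determine $S$.*

*Proof.* Any $z_r$ values of $\rho_h$ at distinct points are independent and uniform, which gives the first claim.

The vectors $y\in\mathbb F_q^{\mathcal B_h}$ with $\sum_iy_i\xi_i^\nu=0$ for $0\le\nu<z_r$ form a space of dimension $(|\mathcal B_h|-z_r)^+$. For each such $y$,

$$\sum_iy_iX_{i,h}=f\Big(\sum_iy_i\theta_{i,h}\Big).$$

The $\theta_{i,h}$ are linearly independent, so the given blocks determine $f$ on an $\mathbb F_q$-subspace of dimension at least $K$. Since $\deg f\le q^{K-1}$, they determine $f$. Its coefficients are found by solving a linear system. ∎

Next the dealer masks each block. This step is needed only for Theorem 1(c). It is a standard defence against selective-failure attacks; see, e.g., [19].

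Fix distinct $\gamma_1,\dots,\gamma_N\in\mathbb F_{q^e}$, and let $\mathrm{Tr}$ be the trace from $\mathbb F_{q^e}$ to $\mathbb F_q$. For each pair $(i,h)$, the dealer draws an independent uniform polynomial $g_{i,h}$ over $\mathbb F_{q^e}$ of degree less than $e$. Party $i$ stores

$$\widetilde X_{i,h}=X_{i,h}+\big(\mathrm{Tr}\,g_{i,h}(\gamma_\nu)\big)_{\nu=1}^N,\qquad h\in[L].$$

Any $e$ coordinates of a mask are independent and uniform.

### B. Storing the Hashes

The dealer draws a uniform $\omega\in\mathbb F_{q^e}$ and hashes a block $B$ to $\phi(B)=\sum_{\nu=1}^NB_\nu\omega^\nu$. Two distinct blocks chosen independently of $\omega$ have the same hash with probability at most $Nq^{-e}$.

Let $M\in\mathbb F_{q^e}^\mu$ list $\omega$, the coefficients of all the $g_{i,h}$, and all the hashes $\phi(\widetilde X_{i,h})$. Here $\mu=1+N(e+1)$. Put $z_h=z_{ro}+z_w$, so that

$$z_h\ge z_r,\qquad d\ge z_h+z_w+1.\tag{11}$$

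The dealer shares each coordinate of $M$ by Shamir's scheme with polynomials of degree at most $z_h$. This gives shares $M_1,\dots,M_n\in\mathbb F_{q^e}^\mu$.

He authenticates these shares as in [9]. For each ordered pair $i\ne i'$, party $i'$ receives an independent uniform key $(a_{i,i'},b_{i,i'})\in\mathbb F_{q^e}^2$, and party $i$ receives the tag

$$\tau_{i,i'}=b_{i,i'}+\sum_{\nu=1}^\mu M_{i,\nu}\,a_{i,i'}^\nu.\tag{12}$$

The *header* $\Gamma_i$ consists of $M_i$ and the keys and tags given to party $i$. It has $(\mu+3(n-1))e=O(L^{3/2})$ symbols over $\mathbb F_q$. The full share is $W_i=(\Gamma_i,\widetilde X_{i,1},\dots,\widetilde X_{i,L})$. Since $\ell=\Theta(L^2)$,

$$\alpha=LN+O(L^{3/2})=\frac{\ell}{k-z_r-z_w}+O(\ell^{3/4}).$$

The user recovers $M$ from the $d$ received headers as follows. Say that $i'$ *objects to* $i$ if the received values violate (12). The user accepts each received $M_i$ to which at most $z_w$ parties object. He interpolates $M$ from $z_h+1$ accepted shares.

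**Lemma 5.** *The headers of any $z_h$ parties are independent of the tuple formed by $S$, all $X_{i,h}$, all $g_{i,h}$ and $\omega$. If the headers are requested in the first round, the user recovers $M$ except with probability $n^2\mu q^{-e}$.*

*Proof.* Given that tuple, any $z_h$ of the $M_i$ are uniform. The corresponding headers are functions of these $M_i$ and of independent keys. This proves the first claim.

Let $\mathcal P=\mathcal Z_{ro}\cup\mathcal Z_{wo}\cup\mathcal Z_{rw}$, so $|\mathcal P|\le z_h$. A party that James cannot overwrite draws objections only from parties that he can, and is therefore accepted. By (11), there are at least $d-z_w\ge z_h+1$ such parties.

Fix contacted parties $i\in\mathcal P$ and $i'\notin\mathcal P$. The point $a_{i,i'}$ enters the shares of $\mathcal P$ only through $\tau_{i,i'}$, where it is padded by $b_{i,i'}$. It is therefore independent of the true and received values $(M_i,\tau_{i,i'})$ and $(M_i',\tau'_{i,i'})$. If $M_i'\ne M_i$, then $i'$ objects unless $a_{i,i'}$ is a root of the nonzero polynomial

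$$\sum_{\nu=1}^\mu(M'_{i,\nu}-M_{i,\nu})x^\nu-(\tau'_{i,i'}-\tau_{i,i'}).$$

This has probability at most $\mu q^{-e}$. By (11), at least $z_w+1$ contacted parties lie outside $\mathcal P$. A union bound over the pairs shows that every altered $M_i$ is rejected, except with probability $n^2\mu q^{-e}$. ∎

Lemmas 4 and 5, with $z_r\le z_h$, give perfect privacy (2).

### C. Retrieving the Secret

The user takes a valid strategy for the $T$-round game with $u_0=z_w$ and $R=K$, such that $\sum_j\beta_j\le K/m$ always holds. Write $\sigma_j=\beta_1+\dots+\beta_j$, with $\sigma_0=0$, and let $\mathcal A_0=\mathcal D$. Round $j$ runs as follows.

1. From each party in $\mathcal A_{j-1}$, request the blocks in the layers $h$ with $\lceil\sigma_{j-1}\rceil<h\le\lceil\sigma_j\rceil$. In round 1, also request the headers and recover $M$.
2. Let $\mathcal A_j$ consist of the parties in $\mathcal A_{j-1}$ whose new blocks all match their hashes in $M$.
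3. Abort if $|\mathcal A_j|<d-z_w$. Otherwise take $u_j=|\mathcal A_j|-(d-z_w)$ as James's move in the game.

At the end, the user keeps the round-$j$ blocks of the parties in $\mathcal A_j$, for every $j$. He removes their masks and decodes by Lemma 4. All requested layers exist, because $K/m\le L$.

*a) Cost:* We have $|\mathcal A_j|=m+z_r+u_j$. A party that is last addressed in round $j$ sends $\lceil\sigma_j\rceil<\sigma_j+1$ blocks in total. Summing over the parties, the number of blocks downloaded is at most the payment (6) plus $d$. An aborted execution is an initial part of a play of the game, so it obeys the same worst-case bound.

With the strategy of Lemma 2, the download is therefore always at most

$$\big(KV_T(z_w)+d\big)N+O(L^{3/2})=V_T(z_w)\ell+O(\ell^{3/4}).$$

Each party is asked to send exactly the symbols it reads, so the read cost is the same.

*b) Probability of error:* Consider an *ideal execution*, in which the user is handed $M$ and tests each received block by comparing it with the stored one. Only parties overwritten by James are dropped, so there is no abort, and every kept block is correct. Since $u_j$ is nonincreasing, summation by parts gives

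$$\begin{aligned}\sum_{j=1}^T(m+u_j)\big(\lceil\sigma_j\rceil-\lceil\sigma_{j-1}\rceil\big)&=\sum_{j<T}(u_j-u_{j+1})\lceil\sigma_j\rceil+(m+u_T)\lceil\sigma_T\rceil\\&\ge\sum_{j<T}(u_j-u_{j+1})\sigma_j+(m+u_T)\sigma_T\\&=\sum_{j=1}^T(m+u_j)\beta_j\ \ge\ K.\end{aligned}$$

Take $\mathcal B_h=\mathcal A_j$ for the layers requested in round $j$, and $\mathcal B_h=\emptyset$ for the others. The left side is then $\sum_h(|\mathcal B_h|-z_r)^+$. By Lemma 4, the ideal execution outputs $S$.

Run the real and ideal executions with the same randomness. They coincide unless the user fails to recover $M$, or some altered block in the ideal execution has the correct hash. In the ideal execution, all received blocks are functions of James's randomness, the stored blocks and the headers of $\mathcal P$. By Lemma 5, these are jointly independent of $\omega$. There are at most $N$ blocks. Hence, for every value of the secret, the executions differ with probability at most

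$$\varepsilon_L=(n^2\mu+N^2)q^{-e}=2^{-\Omega(\ell^{1/8})}.$$

This proves Theorem 1(b).

*c) Privacy during retrieval:* Fix the secret and consider the ideal execution. James's view consists of his randomness, the shares he reads, and the requests. The distribution of the first two does not depend on the secret. The requests are determined by which blocks he has changed, and for $\mathcal Z_{rw}$ he knows this already.

Let $i\in\mathcal Z_{wo}$. The block $\widetilde X_{i,h}$ is requested at most once. By Lemma 5, $g_{i,h}$ is independent of the unmasked blocks, the other masks and James's view up to that moment. Suppose that he overwrites $w$ positions of the block. It remains unchanged with conditional probability exactly $q^{-w}$ if $w\le e$, and at most $q^{-e}$ if $w>e$.

Replace each such event, one at a time, by a fresh coin of bias $q^{-w}$. This changes the distribution of the view by at most $Nq^{-e}$ in total variation. The resulting distribution does not depend on the secret. The real view is within $\varepsilon_L+Nq^{-e}$ of it, which proves Theorem 1(c). Together with Section V, this completes the proof of Theorem 1. ∎

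### D. Adapting to the Number of Cheaters

To prove Theorem 2, use the following strategy in Section VI-C. Pick $\beta_j=\beta:=K/(mT)$ until the demand $K$ is met, and zero afterwards. Each active round contributes at least $m\beta$ to (7). So the strategy is valid and has $\sum_j\beta_j\le K/m$, and the bounds on error and leakage apply.

Suppose that James alters the answers of at most $t$ parties. In the ideal execution $|\mathcal A_j|\ge d-t$ for all $j$, and hence

$$|\mathcal A_j|\le\frac{d-t}{d-t-z_r}\,(m+u_j).$$

Let $J$ be the last active round. The demand is not yet met after round $J-1$, so the payment is

$$d\beta+\beta\sum_{j=1}^{J-1}|\mathcal A_j|\le d\beta+\frac{d-t}{d-t-z_r}\sum_{j=1}^{J-1}(m+u_j)\beta\le\Big(\frac d{mT}+\frac{d-t}{d-t-z_r}\Big)K.$$

Multiplying by $N$ and adding the rounding and header terms gives the stated download. ∎

## VII. Conclusion

Against a limited-knowledge adversary, the download cost of Bitar and Jaggi is the first term of a sequence of optimal costs, one for each number of rounds. We determined this sequence and attained all of it with one capacity achieving code. In the limit, the user pays what he would pay if he knew the $z_w$ malicious parties in advance and ignored them.

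*Open problems:* We have not determined the corresponding trade-off for the omniscient adversary of [6], or for parties that become stragglers during a retrieval. We have also not optimized the $O(\ell^{3/4})$ term. Theorem 1(c) covers one retrieval, and it would be useful to know the cost of privacy over many retrievals from the same shares.

## Appendix: Proof of Corollary 1

*(i)* We have $V_1(z_w)=(m+z_r+z_w)/m=d/m$. By Lemma 1, $z_w<p_T(z_w)$, so

$$V_{T+1}(z_w)<V_{T+1}\big(p_T(z_w)\big)=V_T(z_w).$$

*(ii)* Since $p_T(1)=(m+1)V_T(1)-mc>c\ge1$, each $V_T$ is linear on $[0,c]$. Moreover $V_{T+1}(1)-c=\delta_T(0)$, so (8) gives

$$\frac1{V_{T+1}(1)-c}=m+1+\frac c{V_T(1)-c}.$$

Also $V_1(1)-c=1/m$. The numbers $Q_T$ satisfy $Q_1=m$ and $Q_{T+1}=m+1+cQ_T$, so $V_T(1)=c+1/Q_T$. Monotonicity gives the lower bound and concavity gives the upper bound. Linearity on $[0,c]$ gives the case of equality.

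*(iii)* Let $F_0=0$ and $F_j(x)=m(x-c)(1+x+\dots+x^{j-1})$. For $j\ge1$, the function $F_j$ is convex and strictly increasing on $[c,\infty)$. For $j\ge0$,

$$F_{j+1}(x)=xF_j(x)+m(x-c).\tag{13}$$

We claim that $F_j(V_j(u))\le u$ for all $u\ge0$. For $j=1$ this is an equality. Assume it for $j$, and let $x=V_j(v)$ for an integer $v\ge0$. Then

$$p_j(v)=vx+m(x-c)\ge xF_j(x)+m(x-c)=F_{j+1}(x).$$

By (4), this is the claim for $j+1$ at $u=p_j(v)$. Between these points $V_{j+1}$ is linear, so the claim follows from the convexity of $F_{j+1}$. Taking $j=T$ and $u=z_w$ gives $V_T(z_w)\le x_T$.

For the lower bound, put $y_j=F_{T-j}(x_T)$. These numbers decrease from $y_0=z_w$ to $y_T=0$. By (13),

$$m+z_r+y_{j-1}=x_T(m+y_j).$$

Let James play $u_j=\lfloor y_j\rfloor$. Then

$$m+z_r+u_{j-1}\ge x_T(m+y_j)-1\ge\Big(x_T-\frac1m\Big)(m+u_j).$$

Multiply by $\beta_j$ and sum over $j$. By (6) and (7), every valid strategy for the demand $1$ pays at least $x_T-1/m$. Lemma 2 now gives $V_T(z_w)\ge x_T-1/m$. ∎
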